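# Selective Trimmed Average Revisited: A Short Proof of the Hypercube Guarantee for Scalar and Separable Losses, and a Counterexample in General

Claude

*Autonomous unpublished manuscript*

***Abstract*—Selective trimmed average (SETA) is a federated learning algorithm for $n\ge 4F+1$ agents, at most $F$ of which are adversarial. Its main theorem asserts that, for convex losses with bounded gradients, the regular agents converge in the smallest hypercube containing the minimizers of all sums of $n-2F$ regular losses. This statement cannot be proved at full strength, because it is false. For every $F\ge1$ and every dimension $m\ge2$, the adversaries can drive the states to infinity in an instance where all regular losses have the same unique minimizer. We give a short, self-contained proof that the distance to the hypercube vanishes in all remaining cases, namely, $m=1$ or $F=0$. The proof also works in every dimension under a sign condition on the partial derivatives, which separable losses satisfy. It needs no transition matrices, graph robustness, or eventual ordering of the agents. Convergence to a single point can fail whenever $F\ge1$, even for $m=1$.**

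***Index Terms*—Byzantine agents, convex optimization, federated learning, trimmed mean.**

## I. Introduction

In federated learning (FL), agents train a common model by exchanging parameters rather than data. One dishonest agent can move a plain average anywhere, so resilient algorithms often discard extreme values before averaging. It is then natural to ask how far from the optimum the adversaries can still push the model.

For scalar models, the answer is well understood. Sundaram and Gharesifard [2] prove that local filtering on robust graphs leads to the convex hull of the individual minimizers. Su and Vaidya [3] obtain guarantees on complete graphs for a protocol that also exchanges gradients. For vector models, BRIDGE-T [4] trims each coordinate separately and has statistical guarantees for identically distributed data. On the negative side, Xie *et al.* [5] use extreme values to reverse the coordinatewise median of stochastic gradients. Boudou *et al.* [6] show that nonaffine aggregation can destroy the monotonicity of gradients in dimension two or more, whereas the trimmed mean preserves it for separable losses.

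Kaheni, Lippi, Gasparri, and Franceschelli [1], extending the scalar work [7], introduce SETA and state a deterministic guarantee in every dimension. Their Theorem 1 places the limit of the regular states in the smallest hypercube containing the minimizers of all sums of $n-2F$ regular losses. The proof first obtains consensus from products of stochastic matrices. It then argues that the agents become permanently sorted by their gradients [1, Lemma 5], and finally follows the sum of the $n-2F$ largest regular values.

In this article, we show that the theorem is false as stated and give a simpler proof of a corrected version. We keep the quantity followed in [1], with the following differences.

1) We treat it as a *maximum over subsets* and bound it through the subset that attains the maximum at the *next* step. This subset may change at every step, so no sorting result is needed.
2) The inequality that controls this quantity also gives consensus, so no matrix or graph theory is needed.

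The other ingredients are known. Bounds on trimmed means by honest order statistics appear in [8] and [9]. Contracting the range of the values goes back to approximate agreement [10], and the squared-distance estimate is the standard one for subgradient methods [11]. We claim no novelty for the scalar statement or for the classical case $F=0$.

Our contributions, for convex losses with bounded gradients, are the following.

1) We prove that the distance to the hypercube vanishes if $m=1$, if $F=0$, if the losses are separable, or if the hypercube satisfies the sign condition of Definition 2 (Theorem 1).
2) We disprove the unrestricted statement for all $m\ge2$ and $F\ge1$, and convergence to a point for all $F\ge1$ (Theorem 2).

Sections II and III give the preliminaries and the problem. Section IV contains the proof, Section V the counterexamples, and Section VI the conclusion.

### A. Notation

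Vectors are bold, $w^z$ is component $z$ of $\mathbf w\in\mathbb R^m$, and $\mathbf e_z$ is the $z$th unit vector. We write $\partial_z$ for the partial derivative in that direction and $t_+=\max\{t,0\}$.

## II. Preliminaries

*Definition 1:* A *box* (a hypercube in the language of [1]) is a set $\prod_{z=1}^m[a^z,b^z]$ with finite $a^z\le b^z$. A function on $\mathbb R^m$ is *separable* if it has the form $\sum_z\varphi_z(w^z)$.

We use the deterministic case of the Robbins–Siegmund lemma [12].

*Lemma 1:* Let $x_k,y_k,\varepsilon_k\ge0$ satisfy $x_{k+1}\le x_k-y_k+\varepsilon_k$ and $\sum_k\varepsilon_k<\infty$. Then $x_k$ converges and $\sum_k y_k<\infty$.

*Proof:* The nonnegative sequence $x_k+\sum_{j\ge k}\varepsilon_j$ decreases by at least $y_k$ at step $k$. ∎

## III. Resilient Federated Learning Problem and Algorithm

There are $n$ agents. At most $F$ are adversarial and communicate arbitrary vectors, and the others form the set $\mathcal V_r$ of regular agents. Throughout,

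$$n\ge4F+1, \tag{1}$$

which is equivalent to condition (12) of [1]. Each $i\in\mathcal V_r$ has a loss $f_i:\mathbb R^m\to\mathbb R$. Set

$$q=n-2F,\qquad \mathcal S=\{\Omega\subseteq\mathcal V_r:|\Omega|=q\},\qquad f_\Omega=\frac1q\sum_{i\in\Omega}f_i .$$

*Assumption 1:* Each regular loss is convex and continuously differentiable, with $\|\nabla f_i\|_1\le L$ on $\mathbb R^m$. Each $f_\Omega$, $\Omega\in\mathcal S$, has a nonempty bounded set of minimizers.

Let $\mathcal H$ be the smallest box containing all these minimizers.

*Remark 1:* The second part of Assumption 1 only says that $\mathcal H$ exists. The first part is Assumption 1 of [1], with one global constant as used in [1, eq. (20)]; the choice of norm only affects $L$. A local bound would not suffice even for one agent. Gradient descent on $w^4$ with steps $1/(k+1)$ and $w(0)=1$ satisfies $w(k)^2\ge k+1$ by induction.

### A. Selective Trimmed Average Algorithm

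At step $k$, for each component $z$, regular agent $i$ reads the values $w_j^z(k)$ of the other $n-1$ agents and discards the $F$ highest and the $F$ lowest. Let $l_i^z(k)$ be the average of its own value and the $q-1$ retained ones. The update is

$$\mathbf w_i(k+1)=\mathbf l_i(k)-c(k)\mathbf d_i(k),\qquad \mathbf d_i(k)=\nabla f_i(\mathbf w_i(k)), \tag{2}$$

where

$$c(k)>0,\qquad \sum_k c(k)=\infty,\qquad \sum_k c(k)^2<\infty. \tag{3}$$

This is Algorithm 1 of [1]. There, an agent averages the middle $q$ of all $n$ values and, if it is not among them, substitutes its own value for the nearest one. Both descriptions select the same $q$ numbers, however ties are broken. In particular, SETA has the update rule of BRIDGE-T [4] on a complete graph.

By the *hypercube guarantee* we mean that, for all initial states and all adversarial behaviors,

$$\lim_{k\to\infty}\operatorname{dist}(\mathbf w_i(k),\mathcal H)=0\qquad\forall i\in\mathcal V_r. \tag{4}$$

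Theorem 1 of [1] asserts (4) under Assumption 1. Together with [1, Lemma 4], it also asserts that the states have a common limit.

## IV. Mathematical Analysis

Define the vectors $\mathbf u(k)$ and $\mathbf v(k)$ and the disagreement $\Delta(k)$ by

$$u^z(k)=\max_{\Omega\in\mathcal S}\frac1q\sum_{i\in\Omega}w_i^z(k),\qquad v^z(k)=\min_{\Omega\in\mathcal S}\frac1q\sum_{i\in\Omega}w_i^z(k),$$

$$\Delta(k)=\max_{i,j\in\mathcal V_r}\|\mathbf w_i(k)-\mathbf w_j(k)\|_\infty .$$

Since $u^z(k)$ and $v^z(k)$ are averages of regular values, both are within $\Delta(k)$ of every regular value $w_i^z(k)$.

### A. Agents Consensus

*Lemma 2:* For all $i\in\mathcal V_r$, $z$, and $k$,

$$v^z(k)\le l_i^z(k)\le u^z(k). \tag{5}$$

Moreover, under Assumption 1 and with $\rho=2F/q<1$,

$$\Delta(k+1)\le\rho\Delta(k)+2Lc(k). \tag{6}$$

Consequently, $\Delta(k)\to0$ and $\sum_k c(k)\Delta(k)<\infty$.

*Proof:* Suppose that agent $i$ retains $K$ adversarial values. Then at least $K$ of the $F$ values it discards as highest are regular. Substituting $K$ of these for the adversarial ones does not lower the average, and yields an average over $q$ distinct regular agents. Hence $l_i^z(k)\le u^z(k)$. The lower bound is symmetric.

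Any $\Omega,\Omega'\in\mathcal S$ satisfy $|\Omega\setminus\Omega'|=|\Omega'\setminus\Omega|\le n-q=2F$. Canceling common terms gives $u^z(k)-v^z(k)\le\rho\Delta(k)$, where $\rho<1$ by (1). Now (6) follows from (2) and (5).

By convexity of the square, (6) gives $\Delta(k+1)^2\le\rho\Delta(k)^2+4L^2c(k)^2/(1-\rho)$. Summing over $k$ shows that $\sum_k\Delta(k)^2<\infty$. Thus $\Delta(k)\to0$, and the Cauchy–Schwarz inequality gives the last claim. ∎

### B. Resiliency Analysis

*Definition 2:* A box $\prod_z[a^z,b^z]$ is *inward* if, for all $\Omega\in\mathcal S$, all $z$, and all $\mathbf w$,

$$\partial_zf_\Omega(\mathbf w)>0\ \text{ if } w^z>b^z,\qquad \partial_zf_\Omega(\mathbf w)<0\ \text{ if } w^z<a^z .$$

If $m=1$, then $\mathcal H$ is inward, because each $f_\Omega'$ is nondecreasing and its zeros form a nonempty subset of $\mathcal H$. If the losses are separable, the same argument applies to each component.

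*Theorem 1:* Let (1), (3), and Assumption 1 hold. For all initial states and all adversarial behaviors, SETA has the following properties.

1) If $\mathcal Q$ is an inward box, then $\operatorname{dist}(\mathbf w_i(k),\mathcal Q)\to0$ for all $i\in\mathcal V_r$. In particular, (4) holds if $m=1$ or the regular losses are separable.
2) If $F=0$, then all states converge to one minimizer of $\sum_i f_i$. In particular, (4) holds for every $m$.

*Proof:* Each $f_i$ is convex and $L$-Lipschitz for $\|\cdot\|_\infty$. Hence, omitting the argument $k$, every $\mathbf r\in\mathbb R^m$ and $i\in\mathcal V_r$ satisfy

$$\mathbf r^T\mathbf d_i\ \ge\ f_i(\mathbf w_i)-f_i(\mathbf w_i-\mathbf r)\ \ge\ f_i(\mathbf u)-f_i(\mathbf u-\mathbf r)-2L\Delta. \tag{7}$$

By Lemma 2, the sequence $\varepsilon_k=4Lc(k)\Delta(k)+L^2c(k)^2$ is summable.

1) Let $\mathcal Q=\prod_z[a^z,b^z]$. Fix $z$, and define $r(k)=(u^z(k)-b^z)_+$ and

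$$G(\mathbf w)=\min_{\Omega\in\mathcal S}\Big[f_\Omega(\mathbf w)-f_\Omega\big(\mathbf w-(w^z-b^z)_+\mathbf e_z\big)\Big].$$

The function $G$ is continuous and vanishes for $w^z\le b^z$. It is positive for $w^z>b^z$, because $\mathcal Q$ is inward.

Choose $\Omega\in\mathcal S$ attaining the maximum in $u^z(k+1)$, and let $g=\frac1q\sum_{i\in\Omega}d_i^z(k)$. Averaging (2) over $\Omega$ and using (5) gives

$$u^z(k+1)\le u^z(k)-c(k)g,$$

so that $r(k+1)\le|r(k)-c(k)g|$. Averaging (7) over $\Omega$ with $\mathbf r=r(k)\mathbf e_z$ gives $r(k)g\ge G(\mathbf u(k))-2L\Delta(k)$. Since $|g|\le L$, we obtain

$$r(k+1)^2\le r(k)^2-2c(k)G(\mathbf u(k))+\varepsilon_k. \tag{8}$$

By Lemma 1, $r(k)$ converges and $\sum_k c(k)G(\mathbf u(k))<\infty$.

As $z$ was arbitrary, every $u^z(k)$ is bounded above. Symmetrically, every $v^z(k)$ is bounded below, so $\mathbf u(k)$ is bounded. Since $\sum_kc(k)=\infty$, we have $\liminf_k G(\mathbf u(k))=0$. A subsequence of $\mathbf u(k)$ therefore converges to a point $\mathbf p$ with $G(\mathbf p)=0$, that is, $p^z\le b^z$. Hence the limit of $r(k)$ is zero. Symmetrically, $(a^z-v^z(k))_+\to0$. The claim follows from $\Delta(k)\to0$.

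2) For $F=0$, every $\mathbf l_i(k)$ equals the mean state $\mathbf u(k)$, so $\mathbf u(k+1)=\mathbf u(k)-\frac{c(k)}n\sum_i\mathbf d_i(k)$. Let $\mathbf w^*$ be any minimizer of $f=\frac1n\sum_if_i$. Using (7) with $\mathbf r=\mathbf u(k)-\mathbf w^*$ gives

$$\|\mathbf u(k+1)-\mathbf w^*\|_2^2\le\|\mathbf u(k)-\mathbf w^*\|_2^2-2c(k)\big[f(\mathbf u(k))-f(\mathbf w^*)\big]+\varepsilon_k .$$

As above, $\|\mathbf u(k)-\mathbf w^*\|_2$ converges, and a subsequence of $\mathbf u(k)$ converges to a minimizer $\mathbf p$. Taking $\mathbf w^*=\mathbf p$ shows that $\mathbf u(k)\to\mathbf p$. Since $\Delta(k)\to0$, all states converge to $\mathbf p$. ∎

*Remark 2:* The proof remains valid if the adversaries send different values to different agents. If all agents read the same values, as in a shared memory, it also works for every $n\ge2F+2$. Indeed, in that case

$$l_i^z=\tau+\frac{w_i^z-\Pi(w_i^z)}q,$$

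where $\tau$ is the mean of the middle $q$ values and $\Pi$ is the projection onto the interval they span. The map $t\mapsto t-\Pi(t)$ is 1-Lipschitz, so (6) holds with $\rho=1/q<1$.

*Corollary 1:* In the setting of Theorem 1, let the regular losses be separable. Suppose that every minimizer of every $f_\Omega$ belongs to $\mathcal W^*=\arg\min\sum_{i\in\mathcal V_r}f_i$ ($2F$-redundancy). Then $\operatorname{dist}(\mathbf w_i(k),\mathcal W^*)\to0$ for all $i\in\mathcal V_r$.

*Proof:* By separability, $\mathcal W^*$ is a product of closed intervals, so it contains $\mathcal H$. ∎

## V. Counterexamples

### A. Setting

Fix any $F\ge1$, any $n$ satisfying (1), and any step sizes satisfying (3). Take exactly $F$ adversaries, and split $\mathcal V_r$ into groups $\mathcal A$, $\mathcal B$, and $\mathcal C$ with $|\mathcal A|=|\mathcal B|=F$ and $|\mathcal C|=q-F$. The adversaries *play high* (*low*) if they write values above (below) all regular values in every component. All agents read the same values.

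The losses are built from the Huber function

$$h(t)=\begin{cases}t^2/2,&|t|\le1,\\ |t|-1/2,&|t|>1.\end{cases}$$

It is convex and continuously differentiable, with $|h'|\le1$ and $h'(t)=\operatorname{sign}t$ for $|t|\ge1$.

All losses carry a common factor $\eta>0$, so $L$ can be taken proportional to $\eta$. We choose $\eta$ so small that $2L\sup_kc(k)\le1-\rho$. The regular agents start from a common state, so (6) gives

$$\Delta(k)\le1\qquad\forall k. \tag{9}$$

Component $z$ is *$(\mathcal A,\mathcal C,\mathcal B)$-ordered* if every value on $\mathcal A$ is at most every value on $\mathcal C$, and every value on $\mathcal C$ is at most every value on $\mathcal B$.

*Lemma 3:* Let component $z$ be $(\mathcal A,\mathcal C,\mathcal B)$-ordered at step $k$. Suppose that $d_i^z(k)$ equals $\alpha$ on $\mathcal A$, $\gamma$ on $\mathcal C$, and $\beta$ on $\mathcal B$, where $\alpha\ge\gamma\ge\beta$. If the adversaries play high or low, the order persists at step $k+1$, and

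$$u^z(k+1)=u^z(k)-c(k)\big[\gamma+\tfrac Fq(\beta-\gamma)\big]\quad\text{if they play high},$$

$$v^z(k+1)=v^z(k)-c(k)\big[\gamma+\tfrac Fq(\alpha-\gamma)\big]\quad\text{if they play low}.$$

*Proof:* Suppose that they play high. An agent $i\in\mathcal B\cup\mathcal C$ discards the adversarial values and the values of $\mathcal A$, so $l_i^z(k)=u^z(k)$. On $\mathcal A$, (5) gives $l_i^z(k)\le u^z(k)$. The new values are thus at most $u^z(k)-c(k)\alpha$ on $\mathcal A$. They equal $u^z(k)-c(k)\gamma$ on $\mathcal C$ and $u^z(k)-c(k)\beta$ on $\mathcal B$. Hence the order persists, and $u^z(k+1)$ is the average over $\mathcal B\cup\mathcal C$. The other case is symmetric. ∎

### B. Results

*Theorem 2:* Let $F\ge1$, and let (1) and (3) hold. Each of the following occurs for some losses satisfying Assumption 1, some common initial state, and some attack on the shared memory.

1) For any $m\ge2$: every regular loss has the unique minimizer $\mathbf 0$, so that $\mathcal H=\{\mathbf 0\}$, but $\|\mathbf w_i(k)\|_\infty\to\infty$ for all $i\in\mathcal V_r$.
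2) For any $m\ge2$: every regular loss has the unique minimizer $\mathbf 0$, but all regular states converge to $(4,4,0,\dots,0)$.
3) For any $m\ge1$: the regular losses are separable, but no regular state converges.

*Proof:* For 1) and 2), fix $\lambda\ge q/F$ and let

$$f_i(\mathbf w)=\eta\sum_{z=1}^mh(w^z)+\begin{cases}\eta\lambda\,h(2w^1-w^2),&i\in\mathcal A,\\ \eta\lambda\,h(2w^2-w^1),&i\in\mathcal B,\\ 0,&i\in\mathcal C,\end{cases}$$

where the superscripts denote components. Each $f_i$ is convex, has a bounded continuous gradient, vanishes at $\mathbf 0$, and is positive elsewhere.

Start at $(4,4,0,\dots,0)$, and let the adversaries always play high. The components $z\ge3$ of the regular states remain zero by (5). Put

$$s(k)=4+\eta\Big(\frac{\lambda F}q-1\Big)\sum_{j<k}c(j)\ \ge\ 4 .$$

We claim that, at every step, $u^1(k)=u^2(k)=s(k)$, component 1 is $(\mathcal A,\mathcal C,\mathcal B)$-ordered, and component 2 is $(\mathcal B,\mathcal C,\mathcal A)$-ordered.

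This holds for $k=0$. If it holds at step $k$, then by (9) the first two components of every regular state lie in $[s(k)-1,s(k)+1]$. The arguments $w^1$, $w^2$, $2w^1-w^2$, and $2w^2-w^1$ are then all at least $s(k)-3\ge1$. Therefore,

$$\big(d_i^1(k),d_i^2(k)\big)=\begin{cases}\eta(1+2\lambda,\ 1-\lambda),&i\in\mathcal A,\\ \eta(1-\lambda,\ 1+2\lambda),&i\in\mathcal B,\\ \eta(1,\ 1),&i\in\mathcal C.\end{cases}$$

Apply Lemma 3 to component 1, and to component 2 with $\mathcal A$ and $\mathcal B$ exchanged. Both orders persist, and both $u^1$ and $u^2$ increase by $\eta(\lambda F/q-1)c(k)$. This proves the claim.

For $\lambda=2q/F$, we have $s(k)\to\infty$, which gives 1). For $\lambda=q/F$, we have $s(k)=4$ for all $k$, and $\Delta(k)\to0$ gives 2).

For 3), we adapt the alternating attack that Sundaram and Gharesifard [2] use against local filtering. It suffices to treat $m=1$, since one can add $\eta\sum_{z\ge2}h(w^z)$ to all losses. Take $f_i(w)=\eta h(w+4)$ on $\mathcal A$, $f_i(w)=\eta h(w-4)$ on $\mathcal B$, and $f_i=0$ on $\mathcal C$. Every $\Omega\in\mathcal S$ meets $\mathcal A\cup\mathcal B$, so $f_\Omega$ is coercive and Assumption 1 holds. On $[-3,3]$, the derivatives are $\alpha=\eta$, $\beta=-\eta$, and $\gamma=0$.

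Start at $0$. The adversaries play high until $u\ge1$, then low until $v\le-1$, and repeat. While the regular states lie in $[-3,3]$, Lemma 3 shows that a high step raises $u$, and a low step lowers $v$, by $\eta c(k)F/q\le1$. By induction and (9), in a high phase $u$ starts in $[-2,0]$ and stays in $[-2,2]$, and in a low phase $v$ starts in $[0,2]$ and stays in $[-2,2]$. Thus the regular states never leave $[-3,3]$.

Every phase ends, because $\sum_kc(k)=\infty$. Since $\Delta(k)\to0$, each regular state satisfies $\limsup_k w_i(k)\ge1$ and $\liminf_k w_i(k)\le-1$. ∎

*Remark 3:* Parts 1) and 2) contradict Theorem 1 of [1]. These instances are $2F$-redundant, so they also contradict Corollary 1 of [1]. Part 2) isolates a faulty step. After [1, eq. (46)], a sum of partial derivatives in direction $z$ is taken to be positive because component $z$ of the states exceeds that of the minimizer. Convexity implies this only in one dimension. In part 2), the sum $\sum_{i\in\mathcal B\cup\mathcal C}d_i^1(k)$ is zero at every step. Definition 2 turns a sign property of this kind into an explicit hypothesis. Part 3) contradicts the constant limit claimed in [1, Lemma 4].

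*Corollary 2:* Fix $n$, $F$, $m$, and step sizes satisfying (1) and (3). The hypercube guarantee holds for all losses satisfying Assumption 1 if and only if $m=1$ or $F=0$.

*Proof:* Combine Theorem 1 with part 1) of Theorem 2. ∎

## VI. Conclusion

The comparison (5) between a trimmed average and the extreme averages of regular agents gives both consensus and the descent inequality (8). For convex losses with bounded gradients, this yields a short proof of the hypercube guarantee of SETA in the scalar and separable cases, and whenever the hypercube is inward. Without an additional hypothesis, the guarantee is false for all $m\ge2$ and $F\ge1$.

The inward condition is sufficient, and we do not claim that it is necessary. Characterizing the nonseparable losses for which (4) holds is left for future work.

## References

[1] M. Kaheni, M. Lippi, A. Gasparri, and M. Franceschelli, "Selective trimmed average: A resilient federated learning algorithm with deterministic guarantees on the optimality approximation," *IEEE Trans. Cybern.*, 2024, doi: 10.1109/TCYB.2024.3350387.

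[2] S. Sundaram and B. Gharesifard, "Distributed optimization under adversarial nodes," *IEEE Trans. Autom. Control*, vol. 64, no. 3, pp. 1063–1076, 2019.

[3] L. Su and N. H. Vaidya, "Fault-tolerant multi-agent optimization: Optimal iterative distributed algorithms," in *Proc. ACM Symp. Princ. Distrib. Comput.*, 2016, pp. 425–434.

[4] C. Fang, Z. Yang, and W. U. Bajwa, "BRIDGE: Byzantine-resilient decentralized gradient descent," *arXiv:1908.08098*.

[5] C. Xie, S. Koyejo, and I. Gupta, "Fall of empires: Breaking Byzantine-tolerant SGD by inner product manipulation," 2019, *arXiv:1903.03936*.

[6] T. Boudou, B. Le Bars, N. Gupta, and A. Bellet, "Dangerous liaisons of convex learning and non-affine aggregation," 2026, *arXiv:2606.28123*.

[7] M. Kaheni, E. Usai, and M. Franceschelli, "Resilient constrained optimization in multi-agent systems with improved guarantee on approximation bounds," *IEEE Control Syst. Lett.*, vol. 6, pp. 2659–2664, 2022 (cited as described in [1]).

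[8] C. Xie, O. Koyejo, and I. Gupta, "Phocas: Dimensional Byzantine-resilient stochastic gradient descent," 2018, *arXiv:1805.09682*.

[9] S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot, and J. Stephan, "Byzantine machine learning made easy by resilient averaging of momentums," 2022, *arXiv:2205.12173*.

[10] D. Dolev, N. A. Lynch, S. S. Pinter, E. W. Stark, and W. E. Weihl, "Reaching approximate agreement in the presence of faults," *J. ACM*, vol. 33, no. 3, pp. 499–516, 1986.

[11] A. Nedić, A. Ozdaglar, and P. A. Parrilo, "Constrained consensus and optimization in multi-agent networks," *IEEE Trans. Autom. Control*, vol. 55, no. 4, pp. 922–938, 2010.

[12] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*. New York, NY, USA: Academic, 1971, pp. 233–257.
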